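# A short derivation of the asymptotic PMC's of nearest neighbor rules based on ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent training samples are drawn from densities $f_1,f_2$ on the line, and the ratio $n_2/n_1$ of their sizes tends to $\lambda\in(0,\infty)$. Let both densities be continuous and positive at $z$. It is known that the rank nearest neighbor rule assigns $z$ to the first population with limiting probability $f_1(z)/(f_1(z)+\lambda f_2(z))$. We prove this from one inequality and Fatou's lemma. Short proofs for the multi-stage rule and the majority rule are also given.

## 1.0 Introduction

An observation $Z$ is to be assigned to one of two univariate populations $\Pi_1,\Pi_2$, whose distributions are known only through training samples. The nearest neighbor (NN) rule of Fix and Hodges (1951, 1952) chooses the population of the training observation closest to $Z$. Cover and Hart (1967) found its asymptotic risk when the training sample comes from a mixture of the populations.

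Chapter 2 of the report [S], building on an idea of Anderson (1966), studies a version that needs only ranks. Call a training observation *adjacent* to $Z$ if no other training observation lies between the two. The modified nearest neighbor (MNN) rule acts as follows.

(i) If only one observation is adjacent to $Z$, or if two are and they come from the same population, choose that population.

(ii) If the two adjacent observations come from different populations, toss a fair coin.

Rules of this kind are also treated by Das Gupta and Lin (1980) and by Bagui and Pal (1995).

We take the main theorem of [S] to be its Theorem 2.1, which gives the limit of the conditional probability of misclassification (PMC) of this rule. It is proved there twice. The first proof uses five lemmas. It discards boundary events, truncates a double integral, compares it with another, and evaluates the latter by alternating series in three cases. The second proof conditions on both neighbors, lists seven configurations, shows that the neighbors converge in probability, and passes to the limit in a ratio. The short argument of Cover and Hart does not apply as it stands. It uses the independence of the labels given the positions, which fails when the two sample sizes are prescribed.

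In Section 1.1 we shall prove the theorem by bounding the probability of each decision from below only. The two probabilities add to one, and so do the two limiting bounds. The boundary events can therefore be dropped without being estimated, and Fatou's lemma replaces all error estimates. Neither the joint law of the neighbors nor their convergence is needed. Sections 1.2 and 1.3 treat the other two rules of that chapter and play no part in the main proof. The remaining chapters of [S] concern different problems and are not considered.

The ingredients are classical. Integral formulas for NN probabilities go back to Fix and Hodges, and exponential limits on the scale $1/n$ are familiar from the theory of spacings (Pyke, 1965). Using the total mass in place of a dominating function is the idea of Scheffé (1947). The contribution here is the way these are combined.

## 1.1 The limiting conditional PMC of the MNN rule

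Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be random samples from $\Pi_1$ and $\Pi_2$, independent of each other and of $Z$. Let $F_i$ be the c.d.f. and $f_i$ the Lebesgue density of $\Pi_i$. Conditioning on $Z=z$ amounts to fixing $z$, and ties have probability zero. Limits are taken as

$$n_1\to\infty,\qquad n_2/n_1\to\lambda,\qquad 0<\lambda<\infty. \tag{1.1}$$

Write $P_{n_1,n_2}(z)$ and $Q_{n_1,n_2}(z)=1-P_{n_1,n_2}(z)$ for the probabilities that the rule chooses $\Pi_1$ and $\Pi_2$, given $Z=z$. Put

$$c=f_1(z)+\lambda f_2(z),\qquad p=f_1(z)/c,\qquad q=\lambda f_2(z)/c, \tag{1.2}$$

where $p$ and $q$ are defined whenever $c>0$.

**Theorem 1.1** (Theorem 2.1 of [S]). *Let $f_1$ and $f_2$ be continuous at $z$ and not both zero there. Under (1.1),*

$$P_{n_1,n_2}(z)\to\frac{f_1(z)}{f_1(z)+\lambda f_2(z)},\qquad Q_{n_1,n_2}(z)\to\frac{\lambda f_2(z)}{f_1(z)+\lambda f_2(z)}. \tag{1.3}$$

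**Proof.** Given the samples, the rule chooses $\Pi_1$ with probability at least half the number of $X$'s adjacent to $z$. An observation from $\Pi_i$ avoids the interval between $z$ and $x$ with probability $G_i(x)=1-|F_i(x)-F_i(z)|$. Hence

$$P_{n_1,n_2}(z)\ \ge\ \frac{n_1}{2}\Pr(X_1\text{ is adjacent to }z)
=\frac{n_1}{2}\int_{-\infty}^{\infty} f_1(x)\,G_1(x)^{n_1-1}G_2(x)^{n_2}\,dx. \tag{1.4}$$

Substitute $x=z+t/n_1$, so that $n_1\,dx=dt$. For fixed $t$, continuity at $z$ gives

$$f_1(x)\to f_1(z),\qquad G_i(x)=1-\frac{f_i(z)|t|+o(1)}{n_1}.$$

The nonnegative integrand therefore tends to $f_1(z)e^{-c|t|}$, and Fatou's lemma gives

$$\liminf P_{n_1,n_2}(z)\ \ge\ \frac12\int_{-\infty}^{\infty}f_1(z)e^{-c|t|}\,dt=p.$$

Interchanging the samples, which replaces $\lambda$ by $1/\lambda$, gives $\liminf Q_{n_1,n_2}(z)\ge q$. Since $P_{n_1,n_2}(z)+Q_{n_1,n_2}(z)=1=p+q$, (1.3) follows. ∎

**Remark.** Continuity may be weakened to the requirement that $z$ be a Lebesgue point of both densities, that is,

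$$\frac1h\int_{-h}^{h}|f_i(z+s)-f_i(z)|\,ds\to0\quad\text{as }h\downarrow0,\qquad i=1,2.$$

In that case $F_i'(z)=f_i(z)$, so the expansion of $G_i$ still holds. Also, the functions $t\mapsto f_i(z+t/n_1)$ converge to $f_i(z)$ in $L^1$ on bounded intervals. Every subsequence thus has a further subsequence along which both converge for almost every $t$. The proof applies along it, and (1.3) follows for the whole sequence. For earlier uses of Lebesgue points with NN rules, see Devroye (1981) and Cesari and Colomboni (2020).

By Lebesgue's differentiation theorem, almost every $z$ is such a point. For arbitrary densities, dominated convergence now gives the two unconditional PMC's:

$$\int Q_{n_1,n_2}f_1\,dz\to\int\frac{\lambda f_1f_2}{f_1+\lambda f_2}\,dz,\qquad
\int P_{n_1,n_2}f_2\,dz\to\int\frac{f_1f_2}{f_1+\lambda f_2}\,dz. \tag{1.5}$$

Here and below, integrals in $z$ extend over $\{f_1+f_2>0\}$.

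Suppose next that $Z$ and the training observations come from the mixture $g=\xi_1f_1+\xi_2f_2$, where $\xi_1,\xi_2>0$ and $\xi_1+\xi_2=1$. For almost every sequence of training labels, (1.1) holds with $\lambda=\xi_2/\xi_1$. Condition on the labels, apply (1.5), and average. The probability of error tends to

$$R=\int 2pq\,g\,dz\ \le\ 2\int\min(p,q)\,g\,dz=2R^*, \tag{1.6}$$

where $R^*$ is the Bayes risk.

## 1.2 The limiting conditional PMC of the multi-stage rule

Fix $K\ge1$. At stage $j=1,\dots,K$, the $K$-stage rule inspects the $j$th neighbors of $Z$ on the left and on the right. It stops at the first pair that comes from a single population and chooses that population. If all $K$ pairs disagree, it tosses a fair coin. Any convention may be used when a side has fewer than $K$ observations.

For $w\in\{1,2\}^{2K}$, let $A_w$ be the event that $z$ has $K$ neighbors on each side and that these, read from left to right, come from $\Pi_{w_1},\dots,\Pi_{w_{2K}}$. Let $u$ and $v$ be the numbers of ones and twos in $w$.

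**Lemma 1.1.** *If $z$ is a Lebesgue point of both densities and $c>0$, then $\Pr(A_w)\to p^uq^v$ under (1.1).*

**Proof.** Write $(n)_u=n(n-1)\cdots(n-u+1)$ and $\Delta_i=F_i(x_{2K})-F_i(x_1)$. Choosing the observations that fill the $2K$ positions gives, for $n_1,n_2\ge 2K$,

$$\Pr(A_w)=(n_1)_u(n_2)_v\int(1-\Delta_1)^{n_1-u}(1-\Delta_2)^{n_2-v}\prod_{j=1}^{2K}f_{w_j}(x_j)\,dx,$$

where the integral is over $x_1<\dots<x_K<z<x_{K+1}<\dots<x_{2K}$. Put $x_j=z+t_j/n_1$, and note that $(n_1)_u(n_2)_v/n_1^{2K}\to\lambda^v$. Fatou's lemma, applied along subsequences as in the Remark, gives

$$\liminf\Pr(A_w)\ \ge\ f_1(z)^u\bigl(\lambda f_2(z)\bigr)^v\int e^{-c(t_{2K}-t_1)}\,dt=p^uq^v.$$

Indeed, taking as variables the $2K$ successive gaps in $t_1<\dots<t_K<0<t_{K+1}<\dots<t_{2K}$ shows that the last integral equals $c^{-2K}$. The finitely many events $A_w$ are disjoint and their lower bounds add to $(p+q)^{2K}=1$. Each lower bound is therefore the limit. ∎

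Let $P^{(K)}_{n_1,n_2}(z)$ be the probability that the $K$-stage rule chooses $\Pi_1$, given $Z=z$, and put $\tau=2pq$.

**Theorem 1.2.** *Under the assumptions of Lemma 1.1,*

$$P^{(K)}_{n_1,n_2}(z)\to p^2\sum_{j=0}^{K-1}\tau^j+\tfrac12\tau^K. \tag{1.7}$$

**Proof.** By Lemma 1.1, the $K$ pairs of labels are independent in the limit. Each pair is $(1,1)$ with probability $p^2$ and disagrees with probability $\tau$. Sum over the stage at which the rule stops. ∎

Under mixture sampling, the argument for (1.6) now gives the asymptotic risk and its decrease from one stage to the next:

$$R^{(K)}=\frac12\int\Bigl(\tau^K+\sum_{j=1}^K\tau^j\Bigr)g\,dz,\qquad
R^{(K)}-R^{(K+1)}=\frac12\int\tau^K(p-q)^2g\,dz\ge0. \tag{1.8}$$

In [S] the risk for general $K$ is inferred from the first few cases.

## 1.3 The limiting conditional PMC of the majority rule

Let $l$ and $r$ be nonnegative integers depending on the sample sizes, with

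$$k=l+r\to\infty,\qquad k/n_1\to0. \tag{1.9}$$

The *voters* are the $l$ nearest observations to the left of $Z$ and the $r$ nearest to its right. If a side has too few observations, all of them vote. The MK$_n$-NN rule of [S] follows the majority and breaks a tie with a fair coin. We use the counting argument familiar from NN density estimation (Loftsgaarden and Quesenberry, 1965).

**Theorem 1.3** (Theorem 2.2 of [S]). *Assume (1.1) and (1.9). Let $c>0$ and $F_i'(z)=f_i(z)$ for $i=1,2$; the latter holds, in particular, if both densities are continuous at $z$. Then the probability that the rule assigns $z$ to $\Pi_1$ tends to $1$ if $f_1(z)>\lambda f_2(z)$, and to $0$ if $f_1(z)<\lambda f_2(z)$.*

**Proof.** Consider the intervals

$$I_-=\Bigl[z-\frac{l}{cn_1},\,z\Bigr),\qquad I_+=\Bigl(z,\,z+\frac{r}{cn_1}\Bigr].$$

The numbers of $X$'s and $Y$'s in $I_-$ are binomial with means $pl+o(k)$ and $ql+o(k)$. The same holds for $I_+$ with $r$ in place of $l$. All four variances are $O(k)$. By Chebyshev's inequality, the two intervals contain $N_-=l+o_p(k)$ and $N_+=r+o_p(k)$ observations, and $pk+o_p(k)$ of these in all are $X$'s.

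List the observations on either side in order outward from $z$. The voters on that side form an initial segment of the list, and so do the observations in the interval. Hence the set of voters differs from the set of observations in $I_-\cup I_+$ by at most $|N_--l|+|N_+-r|=o_p(k)$ elements. The proportion of $X$'s among the voters therefore tends to $p$ in probability. Finally, $p-\frac12$ has the sign of $f_1(z)-\lambda f_2(z)$. ∎

Under mixture sampling with (1.9), the conditional probability of error thus tends to $\min(p,q)$ at almost every $z$ with $c>0$ and $p\ne q$. Where $p=q$, it equals $\frac12$ for every rule. By dominated convergence, the risk tends to $R^*$ for arbitrary densities.

## 1.4 Closing remark

The limits in Theorems 1.1 and 1.3 are due to [S], and no priority is claimed for the formulas of Section 1.2. I have not had access to the texts of Das Gupta and Lin (1980) or Bagui and Pal (1995), so the detailed comparison in Section 1.0 is with the two proofs in [S].

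## References

[S] The source report, Chapter 2: *Asymptotic PMC's of nearest neighbor rules based on ranks*.

Anderson, T. W. (1966). Some nonparametric multivariate procedures based on statistically equivalent blocks. In *Multivariate Analysis* (P. R. Krishnaiah, ed.), 5–27. Academic Press.

Bagui, S. C. and Pal, N. R. (1995). A multistage generalization of the rank nearest neighbor classification rule. *Pattern Recognition Letters* **16**, 601–614.

Cesari, T. R. and Colomboni, R. (2020). A nearest neighbor characterization of Lebesgue points in metric measure spaces. arXiv:2007.03937.

Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13**, 21–27.

Das Gupta, S. and Lin, H. E. (1980). Nearest neighbor rules for statistical classification based on ranks. *Sankhyā A* **42**, 219–230.

Devroye, L. (1981). On the inequality of Cover and Hart in nearest neighbor discrimination. *IEEE Trans. Pattern Anal. Mach. Intell.* **3**, 75–78.

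Fix, E. and Hodges, J. L. (1951, 1952). *Discriminatory analysis: nonparametric discrimination.* Reports 4 and 11, USAF School of Aviation Medicine.

Loftsgaarden, D. O. and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* **36**, 1049–1051.

Pyke, R. (1965). Spacings. *J. Roy. Statist. Soc. B* **27**, 395–449.

Scheffé, H. (1947). A useful convergence theorem for probability distributions. *Ann. Math. Statist.* **18**, 434–438.
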